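# Counting Winners: A Short Proof of Limited Entry in Intent-Based Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

In an intent market, solvers bid in a Dutch auction for the right to fill a user's order. Suppose the auction has no reserve and $n$ potential solvers have i.i.d. entry costs whose density at zero is finite and nonzero. Chitra, Kulkarni, Pai, and Diamandis showed that the expected number of entrants is then $O(\sqrt n)$ for exponential prices, $O(n^{1/3})$ for uniform prices, and $n$ for Pareto prices with infinite mean. We prove this by symmetry, without evaluating a binomial sum. The square root arises because at most one solver finishes first. The cube root arises because at most one ordered pair of solvers finishes first and second. The bounds hold for every $n$ with explicit constants, and the same count gives the exact asymptotics. We also rederive their example of congestive effort, stating the conditions its welfare conclusions need, and find the entry rate for power-law prices with finite mean.

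## 1 Introduction

A user of an intent-based exchange specifies the trade they want and leaves its execution to third parties called *solvers*. Competition among the solvers determines the user's price. Becoming a solver is costly, however, so a large pool of candidates need not produce a large auction.

**Intent-based markets.** Chitra, Kulkarni, Pai, and Diamandis [Chi+24] model this as a Dutch auction preceded by costly entry. Their main result, which is not stated as a numbered theorem, concerns the expected number $k^*$ of entrants among $n$ candidates. It is $O(\sqrt n)$ for exponential prices, $O(n^{1/3})$ for uniform prices, and $n$ for Pareto prices with infinite mean. They then give an example in which congestion makes the user prefer restricted entry. Zhang [Zha26] has since studied solver concentration empirically.

The proof in [Chi+24], the only one we know of, obtains each of the first two rates in three steps. It integrates to find a solver's profit against $k$ rivals. It averages this profit over a binomial $k$, using an identity derived in an appendix. Finally, it extracts the rate from the resulting implicit equation by a Taylor approximation.

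**Entry and effort in auctions.** Auctions with costly entry were studied by Levin and Smith [LS94] and, with privately known costs, by Moreno and Wooders [MW11]. The fact that a bidder's profit equals its contribution to the expected highest value is standard in this literature. So is bounding entry by the total rent available; see [Son27, Theorem A.10] for a recent instance in informed trading. Bax [Bax20] computes that rent for exponential and Pareto values when the number of bidders is fixed. Effort that acts as a number of draws, and the case for limiting entry, both appear in the research tournaments of Fullerton and McAfee [FM99].

**Symmetry arguments.** We borrow two classical devices. The first finds one participant's chance of winning by counting winners. It is familiar from urn-ball matching models such as [BSW01], and the corresponding binomial moments are in [CS72]. The second reads a length as the probability that an extra uniform point lands in it, as in Bayes's billiard-table argument [Bay63]. Our contribution is to apply these devices directly to the entry condition.

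**This paper.** We treat a solver who stays out as one whose price is zero. For exponential and uniform prices, the entry condition then becomes a statement about one ranking of i.i.d. variables. A single symmetry bound replaces all three steps above (Theorem 1). The proof assumes what [Chi+24] assumes: no reserve, and a cost density that is finite and nonzero at zero.

The same expression for profit gives a short treatment of the congestion example (Theorem 2). The monotonicity claims made for that example need qualification, and we give counterexamples to their unqualified forms. In §3 we find the entry rate for power-law prices with finite mean, a case of a question left open in [Chi+24]. We do not treat that paper's separate, deterministic model.

## 2 An auction-theoretic model

A user sells one unit of a token. Each participating solver privately learns a price $p\ge0$ at which it can fill the order. Prices are i.i.d., with a CDF $F$ that has a density. As in the entry results of [Chi+24], the public price, which acts as the reserve, is zero. We write $z_+=\max(z,0)$.

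### 2.1 Dutch auctions for intents

Consider a solver with $k$ rivals, and let $M$ be their best price, with $M=0$ if $k=0$. In the standard symmetric equilibrium of the Dutch auction, a solver with price $z$ bids $\mathbf E[M\mid M<z]$ [Kri09, Ch. 2].

A solver with price $p$ who submits the bid meant for price $z$ earns $\mathbf E[(p-M)\mathbf 1\{M<z\}]$. This is largest at $z=p$. Its expected profit before learning $p$ is therefore

$$
S(k)=\mathbf E\,(p-M)_+ . \tag{1}
$$

Since $(p-M)_+$ is the length of $\{t: M\le t<p\}$, this agrees with the expression $\int_0^\infty F(t)^k(1-F(t))\,dt$ used in [Chi+24].

### 2.2 Costly entry

Each candidate observes its own entry cost and decides whether to pay it before learning its price. Costs are nonnegative and i.i.d., with a CDF $F_C$ that has a density. The assumption on the density at zero means that

$$
a=f_C(0)=\lim_{c\downarrow0}\frac{F_C(c)}{c}\in(0,\infty).
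$$

The ratio $F_C(c)/c$ is then bounded near zero, and it is always at most $1/c$. Hence

$$
L=\sup_{c>0}\frac{F_C(c)}{c}<\infty .
$$

**The entry condition.** A solver enters when its cost is below a threshold $\bar c\in[0,\infty]$. This happens with probability $q=F_C(\bar c)$, where $F_C(\infty)=1$. The equilibrium threshold and the expected number of entrants are defined in [Chi+24] by

$$
\bar c=\sum_{k=0}^n\binom nk q^k(1-q)^{n-k}S(k),\qquad k^*=nq. \tag{2}
$$

If $F$ has finite mean, the sum is positive, continuous, and nonincreasing in $\bar c$, so there is exactly one solution.

**Theorem 1.** *Under the assumptions above, the following hold for every $n\ge1$.*

1. *If $F$ is exponential with rate $\lambda$, then $k^*\le\sqrt{Ln/\lambda}$.*
2. *If $F$ is uniform on $[0,1]$, then $k^*\le(Ln)^{1/3}$.*
3. *If $F$ has infinite mean, then $\bar c=\infty$ and $k^*=n$.*

*Moreover, $\bar c=O(n^{-1/2})$ in the first case and $\bar c=O(n^{-2/3})$ in the second.*

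*Proof.* Take solvers $1,\dots,n+2$ with i.i.d. prices $p_i$, and let each enter with probability $q$, independently of everything else. Set $X_i=p_i$ if solver $i$ enters and $X_i=0$ otherwise. The $X_i$ are i.i.d. Let $M=\max(X_1,\dots,X_n)$. Conditioning on how many of the first $n$ solvers enter shows that (2) is the statement

$$
\bar c=\mathbf E\,(p_{n+1}-M)_+ . \tag{3}
$$

**Exponential distribution.** By memorylessness, $\lambda\bar c=\mathbf P(p_{n+1}>M)$. Multiplying by $q$ adds the requirement that solver $n+1$ enters, so

$$
\lambda q\bar c=\mathbf P(X_{n+1}>M)\le\frac1{n+1}. \tag{4}
$$

The inequality holds because each of the $n+1$ solvers is equally likely to finish strictly first, and at most one does. Since $q\le L\bar c$, we get $q^2\le L/(\lambda n)$, which is the first claim.

**Uniform distribution.** Given $M$ and $p_{n+1}$, the length $(p_{n+1}-M)_+$ is the probability that $M<p_{n+2}<p_{n+1}$. Multiplying (3) by $q^2$ adds the requirement that solvers $n+1$ and $n+2$ both enter, so

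$$
q^2\bar c=\mathbf P(X_{n+1}>X_{n+2}>M)\le\frac1{(n+1)(n+2)}. \tag{5}
$$

The inequality holds because each ordered pair among the $n+2$ solvers is equally likely to finish strictly first and second, and at most one does. Since $q\le L\bar c$, we get $q^3\le L/n^2$, which is the second claim.

**Infinite mean.** Here $\mathbf E(p_{n+1}-m)_+=\infty$ for every finite $m$. Since $M$ is finite and independent of $p_{n+1}$, equation (3) gives $\bar c=\infty$ and $q=1$.

**The threshold.** In the first two cases $F_C(\bar c)=q\to0$. As $F_C$ is positive on $(0,\infty)$, this forces $\bar c\to0$. Hence $\bar c\sim q/a$, and the bounds on $q$ give the bounds on $\bar c$. ∎

This proves the entry result of [Chi+24] in full. The third case includes their generalized Pareto family

$$
1-F(t)=\Big[1+\big((t-\mu)/\sigma\big)^{1/\gamma}\Big]^{-\beta},\qquad t>\mu\ge0,
$$

whenever $\gamma/\beta\ge1$.

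Equation (2) gives each solver $n$ potential rivals. If one counts $n-1$ rivals instead, the right sides of (4) and (5) become $1/n$ and $1/(n(n+1))$, and Theorem 1 is unchanged.

**Sharpness.** The same count gives the leading constants. Almost surely, some solver finishes strictly first exactly when at least one enters. Likewise, some pair finishes strictly first and second exactly when at least two enter. So in the exponential and uniform cases, respectively,

$$
\begin{aligned}
(n+1)\,\lambda q\bar c&=\mathbf P(\text{at least one of } n+1 \text{ solvers enters}),\\
(n+1)(n+2)\,q^2\bar c&=\mathbf P(\text{at least two of } n+2 \text{ solvers enter}).
\end{aligned}
$$

These are the identities of [Chi+24, Appendices A and B].

The event that no rival enters shows that $\bar c\ge(1-q)^n\,\mathbf E p$. Since $\bar c\to0$, we must have $nq\to\infty$, so both probabilities tend to one. Substituting $\bar c\sim q/a$ gives

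$$
k^*\sim\sqrt{an/\lambda}\quad\text{(exponential)},\qquad k^*\sim(an)^{1/3}\quad\text{(uniform)}.
$$

### 2.3 Costly effort

We now turn to the congestion example of [Chi+24]. Each of $k$ entrants privately chooses an effort $e\ge0$ and pays $\alpha(k)e^2/2$, where $\alpha$ is positive and nondecreasing. It then draws a price with CDF $t^e$ on $[0,1]$. Let $\mathsf{Rev}(k)$ be the user's expected price in a symmetric pure equilibrium.

**Theorem 2.** *For each $k\ge1$ there is exactly one symmetric pure equilibrium effort.*

1. *If $\alpha(k)/k$ is nonincreasing, then $\mathsf{Rev}$ is strictly increasing. If $\alpha(k)=o(k)$, then $\mathsf{Rev}(k)\to1$, and no finite $k$ maximizes it.*
2. *If $\alpha(k)=\omega(k)$, then $\mathsf{Rev}(k)\to0$, and some finite $k$ maximizes it. If $\alpha$ is also convex, then $\mathsf{Rev}$ is strictly decreasing for all large $k$.*

*Proof.* The best price in a group with total effort $z$ has CDF $t^z$ and mean $m(z)=z/(1+z)$.

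**Equilibrium effort.** Given a candidate effort $e^*$, put $x=ke^*$ and $y=(k-1)e^*$. The derivation of (1) does not depend on the distribution of the solver's own price, and $(p-M)_+=\max(p,M)-M$. A solver who deviates to effort $e$ therefore earns

$$
m(y+e)-m(y)-\alpha(k)e^2/2 .
$$

This is strictly concave in $e$, with positive slope at zero. So $e^*$ is an equilibrium if and only if $\alpha(k)e^*=(1+x)^{-2}$, that is,

$$
x(1+x)^2=k/\alpha(k). \tag{6}
$$

This equation has one positive solution $x$, which increases from $0$ to $\infty$ with the right side.

**Welfare.** The user receives the best price less the solvers' auction profits:

$$
\mathsf{Rev}(k)=m(x)-k\big(m(x)-m(y)\big)=m(x)-\frac{m(x)}{1+y}=m(x)\,m(y). \tag{7}
$$

If $k/\alpha(k)$ is nondecreasing, then so is $x$, and $y=(1-1/k)x$ is strictly increasing. If $k/\alpha(k)$ tends to $\infty$ or to $0$, then so do $x$ and $y$. Since $\mathsf{Rev}(k)<1$ always and $\mathsf{Rev}(2)>0$, this proves every claim but the last.

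**Convex congestion.** Suppose $\alpha$ is convex and $\alpha(k)=\omega(k)$. Let $r(k)=(k-3)/\alpha(k)$. As $r(4)>0$ and $r(k)\to0$, the sequence $r$ has a maximum at some $k_0\ge4$. For each $s>0$, the set $\{k:r(k)\ge s\}$ is an interval of integers, because $k-3-s\alpha(k)$ is concave. Hence $r$ is nonincreasing from $k_0$ on.

Equation (6) and its product with $(1-1/k)^3$ read

$$
x(1+x)^2=r(k)+\frac3{\alpha(k)},\qquad
y^3\Big(1+\frac1x\Big)^2=r(k)+\frac{3k-1}{k^2\alpha(k)} .
$$

For $k\ge k_0$, the first equation shows that $x$ is nonincreasing. The right side of the second is strictly decreasing, so $y$ is strictly decreasing. By (7), so is $\mathsf{Rev}$. ∎

**The hypotheses.** It is claimed in [Chi+24] that $\mathsf{Rev}$ increases when $\alpha(k)=o(k)$ and decreases when $\alpha(k)=\omega(k)$. Their argument reads these conditions as monotonicity of $\alpha(k)/k$. On that reading, the first claim is part 1 of Theorem 2. The second claim holds for large $k$ under the convexity assumed in their general setup. Three examples show why the qualifications are needed.

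- *The condition $o(k)$ alone does not give monotonicity.* Take $\alpha(k)=\sqrt k$ for $k\le2$ and $\alpha(k)=A\sqrt k$ for $k\ge3$. Then $\mathsf{Rev}(3)<\mathsf{Rev}(2)$ for large $A$.
- *The decrease can start arbitrarily late.* Take $\alpha(k)=k^{1+\varepsilon}$. At $\varepsilon=0$, $\mathsf{Rev}$ is strictly increasing. By continuity, it remains so on any given finite range when $\varepsilon>0$ is small.
- *Without convexity, the decrease need never become permanent.* Take $\alpha(k)=k\lceil\sqrt k\,\rceil$. Whenever $k$ is not a square, $x$ is the same at $k$ and $k+1$, so $\mathsf{Rev}(k+1)>\mathsf{Rev}(k)$.

## 3 Model extensions

We return to the entry model of §2.2. Equation (3) also handles distributions for which no exact count is available.

**Proposition 3.** *If $F$ has finite mean, then $k^*=o(n)$. If $1-F(t)=\Theta(t^{-1/\xi})$ as $t\to\infty$, with $0<\xi<1$, then $k^*=\Theta(n^{1/(2-\xi)})$.*

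*Proof.* Write $u=1-F(t)$. Since $\mathbf P(M\le t)=(1-qu)^n$, equation (3) becomes

$$
\bar c=\int_0^\infty u(1-qu)^n\,dt .
$$

The integrand is at least $u(1-k^*u)$, by Bernoulli's inequality. It is at most $ue^{-k^*u}\le\min(u,1/k^*)$.

**Finite mean.** Suppose $\bar c\ge\varepsilon>0$ along a subsequence. There $k^*\ge nF_C(\varepsilon)\to\infty$, so dominated convergence gives $\bar c\to0$, a contradiction. Thus $\bar c\to0$ and $k^*/n\sim a\bar c\to0$. As in §2.2, the bound $\bar c\ge(1-q)^n\,\mathbf Ep$ then gives $k^*\to\infty$.

**Power-law tails.** For large $n$, choose $T$ with $1-F(T)=1/(2k^*)$, so that $T=\Theta((k^*)^\xi)$. The bounds on the integrand give

$$
\frac12\int_T^\infty u\,dt\;\le\;\bar c\;\le\;\frac T{k^*}+\int_T^\infty u\,dt .
$$

Every term on the two outer sides is $\Theta((k^*)^{\xi-1})$. Combining this with $k^*\sim an\bar c$ yields $(k^*)^{2-\xi}=\Theta(n)$. ∎

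For the generalized Pareto family, $\xi=\gamma/\beta$. Theorem 1 and Proposition 3 therefore give the order of entry for every tail exponent in that family.

## 4 Conclusion

A solver's expected profit is its expected margin over the best rival. For exponential prices, that margin is proportional to the chance of finishing first. For uniform prices, it is the chance that two given entrants finish first and second. Bounding these chances by symmetry gives the exponents $1/2$ and $1/3$. More generally, under the assumptions of §2.2, the fraction of solvers who enter tends to zero when prices have finite mean, and equals one when they do not.
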